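# Approximation Algorithms for Set Covering in Terms of the Input Size

Claude

*Autonomous unpublished manuscript*

Polynomial-time algorithms for unweighted set covering are analyzed by their worst case ratio as a function of the input size. Let $N=mn$ be the size of the incidence matrix of $m$ sets on $n$ points. For each $\epsilon>0$ we give a deterministic algorithm with ratio at most $\ln N-(20/3-\epsilon)\ln\ln N+O(1)$. No guarantee relative to the fractional optimum can have a coefficient larger than 5 in place of $20/3$. When size is measured by the number $L$ of incidences, we obtain $\ln L-(4-o(1))\ln\ln L$. The results concern input size, and do not improve the general bounds stated in terms of $n$ alone.

## 1. Introduction

Johnson [9] studied the greedy algorithm for the following problem.

SET COVERING: Given a family $F$ of $m$ sets whose union is a set $T$ of $n$ points, find a smallest subfamily with the same union.

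His Theorem 4 shows that the worst case ratio is $1+1/2+\cdots+1/k$ when no set has more than $k$ points. He rates algorithms by their worst ratio on inputs of a given size $N$, and deduces the bound $\ln N+1$. In the accompanying example he takes $N=mn$, as we shall.

Much has been learned since. Lovász [10] and Chvátal [3] proved the harmonic bound relative to the fractional optimum. Slavík [14] found the greedy ratio to be $\ln n-\ln\ln n+\Theta(1)$, and Srinivasan [15] obtained related bounds by rounding. Fürer and Yu [7] save about $0.64$ on the harmonic bound for large $k$. Saket and Sviridenko [13] improve it when each point lies in few sets. Tradeoffs between time and ratio appear in [2, 4].

Consider inputs with about $\ln^3 n$ sets of size $n/\ln n$, with each point in about $\ln^2 n$ sets and optimum about $\ln n$. On these, none of the results just cited promises better than $\ln N-(4+o(1))\ln\ln N$ in polynomial time.

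Only lower order terms are open. The ratio $(1-\epsilon)\ln n$ is NP-hard to attain [5, 6], and a note of Harris [8] argues that the Exponential Time Hypothesis bounds the possible coefficient of the $\ln\ln$ term.

Our main result, Theorem 2, is a deterministic polynomial-time algorithm whose ratio on every input is at most
$$\ln N-(20/3-\epsilon)\ln\ln N+O(1).$$
Theorem 4 shows that this lies below the integrality gap of the usual linear program. The improvement is made on the inputs that were worst for their size, those with polylogarithmically many sets. We gain nothing for fixed $k$, or when $m$ is a power of $n$.

The algorithm postpones a nonnegative fractional supply of sets, the *reserve*, to a final rounding. Whenever it buys a set, it shifts the reserve slightly away from the points just covered. The shifts come from a lifted linear program in the manner of Lovász and Schrijver [11], with the optimum value included as a constraint as in [2]. Descending such a program until one more step changes little is an idea of Barak, Raghavendra, and Steurer [1]. Guessing a few optimal sets is used in [2], and the saving from large fractional values is akin to [13]. We have not seen the shifting of a reserve elsewhere.

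Section 2 fixes notation. Section 3 treats inputs with few sets, Section 4 general inputs, and Section 5 fractional covers. Section 6 lists some questions.

## 2. Approximation Algorithms

Let $F^*$ be the optimal measure of $F$. For an algorithm $A$, let $R[A](N)$ be the largest value of $A(F)/F^*$ over inputs with $mn\le N$. For a vector $v$ indexed by $F$, a point $e$, and a subfamily $\Lambda$, write
$$v(e)=\sum_{S\ni e}v_S,\qquad v(\Lambda)=\sum_{S\in\Lambda}v_S,\qquad \|v\|^2=\sum_S v_S^2.$$

Suppose $W\subseteq T$ can be covered by $c$ sets. Each greedy step covers at least a fraction $1/c$ of what remains of $W$, so the greedy algorithm covers $W$ with at most
$$c\ln\max(1,|W|/c)+c+1 \tag{2.1}$$
sets.

Given probabilities $p_S$, we may choose each $S$ independently with probability $p_S$ and add one set for each point of $W$ still uncovered. The method of conditional expectations [12] then finds, deterministically, a cover of $W$ of size at most
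$$p(F)+\sum_{e\in W}\prod_{S\ni e}(1-p_S). \tag{2.2}$$
For $y\ge0$, let ROUND$(y,W)$ be this procedure with $p_S=1-\exp(-y_S)$. It uses at most $y(F)+\sum_{e\in W}\exp(-y(e))$ sets.

Our algorithms try each value $c$ for $F^*$ and keep the best cover. In the analysis we therefore take $c=F^*$ and fix an optimal cover $O$. Put
$$P=\{x\in[0,1]^F:\ x(F)=c,\ x(e)\ge1\text{ for all }e\in T\}.$$
Values of $c$ for which $P$ is empty are skipped.

## 3. SET COVERING with Few Sets

Fix $0<\epsilon<1/10$ and put $t=\ln n$. Algorithm $D_\epsilon$ is run for those $c$ with $mc\le t^{20/3-\epsilon}$. Its parameters are
$$K=t^{\epsilon/10},\quad j=\lfloor t/\ln t\rfloor,\quad \gamma=K/t,\quad \theta=K^2/t,\quad q=\lceil ct/2\rceil,$$
$$M=t^2/K^3,\qquad \beta=tM/(8m),\qquad z=3Kc/(t^2M).$$
Throughout the section $n$ is sufficiently large in terms of $\epsilon$.

The function $\phi(u)=u-1+\exp(-u)$ is convex, and $\phi(u)\ge\min(u,u^2)/3$ for $u\ge0$. Call $x\in P$ *concentrated* if $\sum_S\phi(tx_S)\ge Kc$. For such an $x$, (2.2) shows that ROUND$(tx,T)$ uses at most $c(t-K)+1$ sets. **Whenever the algorithm computes a concentrated member of $P$, it returns this cover at once.** Every other $x\in P$ satisfies
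$$\sum_S\min(x_S^2,\,x_S/t)<3Kc/t^2. \tag{3.1}$$

The reserve will be a vector $b+G$, where $b$ is built first and $G$ records the shifts. A set $S$ is *thick* if $b_S\ge\beta$, and *thin* otherwise. The shifts are defined from a probability measure $\mu$ on the points, as follows.

**Lists.** A *list* is a family
$$\{S''\text{ thick}:\ \mu(S''\mid S\cap S')\ge\alpha\},$$
where $\mu(S\cap S')>0$ and $0<\alpha\le1$. There are at most $m^3$ nonempty lists. A *candidate* $\Lambda$ is a union of at most $j$ lists, possibly none. Given $\Lambda$, a set is *regular* if it is thick and not in $\Lambda$.

**Trees.** A *tree* for $\Lambda$ assigns vectors $x^\sigma$ to sequences $\sigma$ of at most $j$ sets. It defines a random walk that starts at the empty sequence and passes from $\sigma$ to $\sigma S$ with probability $x^\sigma_S/c$. Only sequences reached with positive probability count as nodes. At every node we require (T1), and at nodes of length less than $j$ also (T2) and (T3):

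- (T1) $x^\sigma\in P$ and $x^\sigma(\Lambda)\le M$.
- (T2) $x^\sigma=\sum_S(x^\sigma_S/c)\,x^{\sigma S}$.
- (T3) $\sum\mu(S\cap S')\,x^\sigma_S\,x^{\sigma S}_{S'}\le1/2$, summed over ordered pairs of distinct regular sets.

Let $p_\sigma$ be the probability of reaching $\sigma$, and let $X^\sigma=p_\sigma x^\sigma$. Then $p_{\sigma S}=X^\sigma_S/c$, and all three conditions become linear after multiplication by $p_\sigma$. Thus a tree, if one exists, is found by a linear program with $m^{O(j)}$ variables.

**Shifts.** Put $\tilde x_S=\min(x_S,z)$ for regular $S$, and $\tilde x_S=0$ otherwise. For a node $\sigma$ with child $\sigma S$, let
$$h^{\sigma,S}=\begin{cases}\tilde x^{\sigma S}-\tilde x^\sigma&\text{if $S$ is regular,}\\0&\text{otherwise,}\end{cases}
\qquad g^{\sigma,S}=h^{\sigma,S}-\sum_{S'}\frac{x^\sigma_{S'}}c\,h^{\sigma,S'}.$$

Algorithm $D_\epsilon$ proceeds as follows.

1. For each $J\subseteq F$ with $|J|\le j$, compute an $x\in P$ maximizing $x(J)$.
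2. Set $b=0$ and $\tau=0$. While some $x\in P$ has total value at least $M$ on thin sets, add $\beta x$ to $b$ and add $\beta$ to $\tau$.
3. Set SUB $=\varnothing$, UNCOV $=\{e:b(e)<2t\}$, $G=0$, $i=0$, and $s=t-\tau-(1+\gamma)q/c$.
4. If $i=q$ or UNCOV $=\varnothing$, go to 7. Otherwise let $\mu$ be the probability measure on UNCOV proportional to $\omega(e)=\exp(-b(e)-G(e))$.
5. Let MOVES consist of the pairs $(S,0)$ for $S\in F$. For each candidate $\Lambda$, compute an $x\in P$ maximizing $x(\Lambda)$. Also compute a tree for $\Lambda$ if one exists, and add all its pairs $(S,g^{\sigma,S})$ to MOVES.
6. The move $(S,g)$ adds $S$ to SUB, deletes its points from UNCOV, adds $\theta g$ to $G$, and increases $i$ by 1. Make the move that minimizes the resulting value of
$$\Psi=G(F)+\frac{\|G\|^2}{2\beta}+\exp\Big(-s-\frac{(1+\gamma)(q-i)}c\Big)\sum_{e\in\mathrm{UNCOV}}\omega(e),$$
and go to 4.
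7. Take any $x\in P$ and put $y_S=\max(b_S+G_S,\,b_S/2)+sx_S$. Return SUB together with ROUND$(y,W)$, where $W$ is the set of points not covered by SUB.

Since $m\le t^7$, we have $m^{O(j)}=n^{O(1)}$. Step 2 is shown below to make at most $2m/M$ passes, so the time is polynomial. We describe the arithmetic as exact. It suffices to compute parameters and exponentials to relative error $1/n$, since there are only polylogarithmically many moves.

**THEOREM 1.** *For $0<\epsilon<1/10$ and sufficiently large $n$, if $mF^*\le(\ln n)^{20/3-\epsilon}$, then*
$$D_\epsilon(F)\le F^*\left(\ln n-\tfrac13(\ln n)^{\epsilon/10}\right).$$

*Proof.* We may assume that no concentrated vector is ever computed. We first record what Steps 1 and 2 achieve.

If $c\le j$, the choice $J=O$ in Step 1 gives a concentrated vector. If $j<c\le t^2/K^2$, so does any $J\subseteq O$ of size $j$, because $j\phi(t)\ge j(t-1)\ge Kc$. Hence $c>t^2/K^2$.

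For any computed $x$, convexity gives $m\,\phi(tc/m)<Kc$. This forces $tc/m<1$, and then $m>t^2c/(3K)$. Therefore $c^2<3Kmc/t^2$. As $mc\le t^{20/3}/K^{10}$, we have
$$t^2/K^2<c\le t^{7/3}/K^4,\qquad M/c<1/K,\qquad z\le1/t. \tag{3.2}$$

Each pass of Step 2 raises $\sum_S\min(b_S,2\beta)$ by at least $\beta M$. There are thus at most $2m/M$ passes, so $\tau\le t/4$ and $s\ge0$. At the end, $b(F)=\tau c$, every point has $b(e)\ge\tau$, and *every* $x\in P$ has total value less than $M$ on thin sets.

A point of UNCOV lies in at most $f=2t/\beta=16m/M$ thick sets. For such a point and any $x\in P$, we have $\tilde x(e)\le\rho$, where $\rho=fz=48K^7mc/t^6$. Note that
$$\rho\le48\,t^{2/3}/K^3,\qquad c\rho\gamma\le M,\qquad \theta\rho=o(1). \tag{3.3}$$

Three lemmas will show that a good move always exists. In the first two we assume
$$\mu(S)\le(1+\gamma)/c\quad\text{for all }S\in F. \tag{3.4}$$
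This implies $\mathbf E_\mu[x(e)-1]\le\gamma$ for every $x\in P$.

**LEMMA 1.** *If (3.4) holds, some candidate has a tree.*

*Proof of Lemma.* Start with $\Lambda=\varnothing$. Let $O'$ consist of the regular members of $O$, and let $Z(e)$ be the number of them containing $e$. By (3.4), $\mathbf E_\mu(Z-1)_+\le\gamma$.

Suppose $\mathbf E_\mu Z(Z-1)>1/2$. The Cauchy–Schwarz inequality gives
$$\frac{\mathbf E_\mu Z^2(Z-1)}{\mathbf E_\mu Z(Z-1)}\ge\frac{\mathbf E_\mu Z(Z-1)}{\mathbf E_\mu(Z-1)_+}\ge\frac1{2\gamma}.$$
The left side is a weighted average of $\mathbf E_\mu[Z\mid S\cap S']$ over distinct $S,S'\in O'$. Fix a pair for which this conditional mean is at least $1/(2\gamma)$, and let $\Lambda_\alpha$ be its list with threshold $\alpha$. Then
$$\int_0^1|O'\cap\Lambda_\alpha|\,d\alpha\ge\frac1{2\gamma},\qquad\int_0^1|\Lambda_\alpha|\,d\alpha\le f.$$
So for some $\alpha$,
$$|O'\cap\Lambda_\alpha|\ge\frac1{4\gamma}+\frac{|\Lambda_\alpha|}{4\gamma f}.$$
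Add this list to $\Lambda$, update $O'$ and $Z$, and repeat. Stop as soon as $|O\cap\Lambda|\ge M$ or $\mathbf E_\mu Z(Z-1)\le1/2$. At most $j$ lists are added, because $j/(4\gamma)\ge M$. Throughout, $|O\cap\Lambda|\ge|\Lambda|/(4\gamma f)$.

Suppose we stop with $|O\cap\Lambda|\ge M$. The vector $x$ maximizing $x(\Lambda)$ in Step 5 has $x(\Lambda)\ge|O\cap\Lambda|$. By convexity,
$$\sum_S\phi(tx_S)\ge\frac{tM}3\min\Big(1,\frac t{4\gamma f}\Big)=\min\Big(\frac{t^3}{3K^3},\frac{t^7}{192K^7m}\Big)\ge Kc.$$
Thus $x$ is concentrated, contrary to assumption.

We therefore stop with $|O\cap\Lambda|<M$ and $\mathbf E_\mu Z(Z-1)\le1/2$. Taking every $x^\sigma$ to be the indicator vector of $O$ gives a tree. ∎

Now fix the tree that the algorithm actually computes for this $\Lambda$. None of its vectors is concentrated. For any one of them, (3.1) and $z\le1/t$ give
$$\sum_S(x_S-z)_+\le\frac1z\sum_S\min(x_S^2,x_S/t)\le M.$$
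Thin sets carry at most $M$, and so does $\Lambda$. Hence $x(F)-\tilde x(F)\le3M$, and (3.4) yields
$$\mathbf E_\mu[x(e)-\tilde x(e)]\le6M/c=o(1). \tag{3.5}$$
Below, $\mathbf E_S$ denotes expectation over one step of the walk from a given node.

**LEMMA 2.** *If (3.4) holds, this tree has a node $\sigma$ of length less than $j$ with*
$$\mathbf E_S\|\tilde x^{\sigma S}-\tilde x^\sigma\|^2\le\frac{27Kc}{t^2j},\qquad
\mathbf E_S\mathbf E_\mu\big(\tilde x^{\sigma S}(e)-\tilde x^\sigma(e)\big)^2\le\frac{69M}{cj}.$$

*Proof of Lemma.* Let $x^0,\dots,x^j$ be the vectors met by the walk. By (T2) they form a martingale. By concavity, each coordinate of $\tilde x^k$ is a supermartingale.

Let $v_k$ be any supermartingale, and let $a_k\ge0$ be its conditional expected decrease at step $k$. Expanding squares shows that, for any constant $\lambda$,
$$\mathbf E\sum_{k<j}(v_{k+1}-v_k)^2\le\mathbf E(v_j-\lambda)^2+2\,\mathbf E\sum_{k<j}(v_k-\lambda)a_k. \tag{3.6}$$

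First take $v_k=\tilde x^k_S$ for a regular $S$, with $\lambda=0$. Here $v_k\le z$, and
$$\mathbf E\sum_k a_k=v_0-\mathbf Ev_j\le\mathbf E(x^j_S-z)_+.$$
The right side of (3.6) is therefore at most $3\,\mathbf E\min((x^j_S)^2,x^j_S/t)$. Summing over $S$ and using (3.1),
$$\mathbf E\sum_{k<j}\|\tilde x^{k+1}-\tilde x^k\|^2\le9Kc/t^2. \tag{3.7}$$

Next fix $e\in$ UNCOV, and take $v_k=\tilde x^k(e)$ with $\lambda=1$. Put $\xi_k=x^k(e)$. This is a martingale with $\xi_k\ge1$ and $0\le v_k\le\min(\xi_k,\rho)$. Considering the two signs of $v_j-1$ separately,
$$(v_j-1)^2\le\rho(\xi_j-1)+(\xi_j-v_j).$$
Also $\mathbf E\sum_k a_k\le\mathbf E(\xi_j-v_j)$.

Let $\nu$ be the first $k\le j$ with $v_k>2$, or $\infty$ if there is none. Then $v_k-1\le1$ before time $\nu$, and $v_k-1\le\rho$ always. Since $\xi_\nu\ge v_\nu>2$, optional stopping gives
$$\mathbf E\sum_{\nu\le k<j}a_k\le\mathbf E[v_\nu;\,\nu\le j]\le2\,\mathbf E[\xi_\nu-1;\,\nu\le j]\le2(\xi_0-1).$$
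The right side of (3.6) is thus at most $5\rho(\xi_0-1)+3\,\mathbf E(\xi_j-v_j)$. Averaging over $e$ and using (3.3)–(3.5),
$$\mathbf E\sum_{k<j}\mathbf E_\mu\big(\tilde x^{k+1}(e)-\tilde x^k(e)\big)^2\le5\rho\gamma+18M/c\le23M/c. \tag{3.8}$$

Stop the walk at a uniformly random time $k<j$. By (3.7), (3.8), and Markov's inequality, each asserted bound fails with probability at most $1/3$. So some node satisfies both. ∎

**LEMMA 3.** *Each execution of Step 6 increases $\Psi$ by at most $1/t$.*

*Proof of Lemma.* If (3.4) fails for $S$, the move $(S,0)$ multiplies the total weight of UNCOV by at most $\exp(-(1+\gamma)/c)$. It therefore does not increase $\Psi$.

Otherwise take the node $\sigma$ of Lemma 2, and write $x=x^\sigma$. Consider the random move $(S,g)$, where $S$ has probability $x_S/c$ and $g=g^{\sigma,S}$. Write $g=h-\bar h$, with $h=h^{\sigma,S}$ and $\bar h=\mathbf E_Sh$. Then $\mathbf E_Sg=0$, and
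$$\mathbf E_S\|g\|^2\le\frac{27Kc}{t^2j},\qquad
\mathbf E_S\mathbf E_\mu g(e)^2+\mathbf E_\mu\bar h(e)^2\le\frac{69M}{cj}. \tag{3.9}$$

We show that, on average, the shift moves the reserve away from $S$. Let $1_S$ be the indicator function of $S$. Then
$$c\,\mathbf E_S\mathbf E_\mu[1_S(e)h(e)]=\sum_{S\text{ regular}}x_S\sum_{S'}\mu(S\cap S')\big(\tilde x^{\sigma S}_{S'}-\tilde x_{S'}\big).$$
The terms involving $\tilde x^{\sigma S}_{S'}$ total at most $1/2$ for $S'\ne S$, by (T3), and at most $2z$ for $S'=S$. The subtracted terms total at least $\mathbf E_\mu\tilde x(e)^2$, which is at least $1-o(1)$ by (3.5).

Moreover $|\bar h(e)|\le\rho$ on UNCOV, so
$$\big|c\,\mathbf E_S\mathbf E_\mu[1_S(e)\bar h(e)]\big|=\big|\mathbf E_\mu[x(e)\bar h(e)]\big|\le\mathbf E_\mu|\bar h(e)|+\gamma\rho=o(1).$$
Together these give
$$c\,\mathbf E_S\mathbf E_\mu[1_S(e)g(e)]\le-1/2+o(1). \tag{3.10}$$

On UNCOV we have $|\theta g(e)|\le2\theta\rho\le1$. We may thus use the inequality $\exp(-u)\le1-u+u^2$, valid for $|u|\le1$. The move multiplies the total weight of UNCOV, in expectation, by
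$$\begin{aligned}
\mathbf E_S\mathbf E_\mu\big[(1-1_S(e))\exp(-\theta g(e))\big]
&\le1-\frac1c+\theta\,\mathbf E_S\mathbf E_\mu[1_S(e)g(e)]+\theta^2\,\mathbf E_S\mathbf E_\mu g(e)^2\\
&\le1-\frac1c-\frac\theta c\Big(\frac12-o(1)-\frac{69\,\theta M}j\Big).
\end{aligned}$$
Now $\theta M/j=O(\ln t/K)=o(1)$ and $\theta=K\gamma$. The last expression is therefore at most $\exp(-(1+\gamma)/c)$, and the third term of $\Psi$ does not increase in expectation.

The first term has expected change zero. By (3.9), the second has expected change
$$\frac{\theta^2\,\mathbf E_S\|g\|^2}{2\beta}\le\frac{108K^8mc}{t^7j}\le\frac1t.$$
The best move does at least as well as this random one. ∎

We can now finish the proof of the theorem. Initially $\Psi\le n\exp(-\tau-s-(1+\gamma)q/c)=1$. By Lemma 3, we reach Step 7 with $\Psi\le1+q/t\le1+c$.

The vector $G$ is supported on thick sets. For each of these, $(-G_S-b_S/2)_+\le G_S^2/(2\beta)$. Hence
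$$y(F)\le(\tau+s)c+G(F)+\|G\|^2/(2\beta).$$
A point of UNCOV has $\exp(-y(e))\le\exp(-s)\,\omega(e)$. Any other point of $W$ has $y(e)\ge b(e)/2\ge t$, so these points contribute at most 1 in all. The size of the returned cover is therefore at most
$$q+(\tau+s)c+\Psi+1\le ct-\gamma q+c+2\le c(t-K/3).\qquad∎$$

## 4. SET COVERING in General

Let $E_\epsilon$ return the better of the covers found by the greedy algorithm and by $D_{\epsilon/2}$.

**THEOREM 2.** *For each $0<\epsilon<1/10$, algorithm $E_\epsilon$ is deterministic, runs in polynomial time, and satisfies*
$$R[E_\epsilon](N)\le\ln N-(20/3-\epsilon)\ln\ln N+O_\epsilon(1).$$

*Proof.* The right side is eventually increasing, so it suffices to treat an input with $mn=N$ large. If $mc\ge(\ln N)^{20/3-\epsilon}$, then (2.1) bounds the greedy ratio by
$$\ln(n/c)+2=\ln N-\ln(mc)+2,$$
as required.

Otherwise $m\le(\ln N)^7$, so $\ln n\sim\ln N$ and $mc\le(\ln n)^{20/3-\epsilon/2}$. Theorem 1 gives ratio at most $\ln n-\frac13(\ln n)^{\epsilon/20}$, which is smaller still. ∎

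The coefficient depends on how size is measured. For sparse inputs the natural measure is $L=\sum_{S\in F}|S|$, and here a much simpler argument gives a smaller coefficient.

**THEOREM 3.** *Some deterministic polynomial-time algorithm has ratio at most $\ln L-4\ln\ln L+3\ln\ln\ln L+O(1)$ for all sufficiently large $L$.*

*Proof.* Now put $t=\ln L$ and $j=\lfloor t/\ln t\rfloor$.

Suppose first that $c\ge t^2/\ln^3t$. Take $x\in P$ and $s=\max(t/2,\ln(L/(ct^2)))$, and apply (2.2) with $p_S=\min(1,sx_S)$. If $e$ lies in $d$ sets, then $\sum_{S\ni e}x_S^2\ge1/d$, and so
$$\prod_{S\ni e}(1-p_S)\le\exp\big(-s-s^2/(2d)\big)\le d\exp(-s)/s^2.$$
The cover has size at most $sc+L\exp(-s)/s^2\le c(s+4)$, which suffices.

Suppose next that $c<t^2/\ln^3t$. Call a set *large* if it has at least $L/t^4$ points. There are at most $t^4$ large sets. Try every choice of at most $j$ of them, and complete each choice greedily.

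If $O$ contains $j$ large sets, one trial uses at most $j+(c-j)(t+1)+1\le c(t+2-\frac12\ln^2t)$ sets. Otherwise one trial selects all the large sets of $O$ and leaves at most $cL/t^4$ points. By (2.1), it uses at most $c(t-4\ln t+3)$ sets. ∎

## 5. Fractional Covers

Let $F^{\mathrm{frac}}$ be the least value of $x(F)$ over $x\ge0$ with $x(e)\ge1$ for all $e$. The following is the standard random construction, with its parameters chosen to keep the input small.

**THEOREM 4.** *There are inputs of arbitrarily large size $N=mn$ with*
$$F^*/F^{\mathrm{frac}}\ge\ln N-5\ln\ln N-\ln\ln\ln N-O(1).$$

*Proof.* For an integer $s\ge6$, take $m=s^3$ and $n=\lceil4s^2\exp(s+3)\ln s\rceil$. Independently place each point in $s^2$ of the sets, chosen uniformly. Giving every set the value $1/s^2$ shows that $F^{\mathrm{frac}}\le s$.

A fixed choice of $s^2$ sets misses a given point with probability at least
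$$\big(1-1/(s-1)\big)^{s^2}\ge\exp\big(-s^2/(s-2)\big)\ge\exp(-s-3).$$
The probability that some such choice is a cover is at most $s^{3s^2}\exp(-4s^2\ln s)<1$. So some outcome has $F^*>s^2$, and its ratio exceeds $s$. Finally, $\ln N=s+5\ln s+\ln\ln s+O(1)$. ∎

Thus the bound of Theorem 2 is false if $F^*$ is replaced by $F^{\mathrm{frac}}$. Our proof used the integral optimum $O$ in Step 1 and in Lemma 1.

## 6. Conclusion

Measured by the size of the incidence matrix, set covering can be approximated in polynomial time with a ratio below its integrality gap. The exponent $20/3$ comes from the condition $c\rho\gamma\le M$ in (3.3), which limits the disturbance caused by points that are covered many times. The other estimates would allow any exponent below 7.

Can that condition be removed? Does Theorem 2 extend to sets with arbitrary costs? Can shifting a reserve raise the coefficient 4 of Theorem 3? And can it be made to work with polynomially many sets, where the trees used here are too large to compute?

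## References

1. B. Barak, P. Raghavendra, and D. Steurer, Rounding semidefinite programming hierarchies via global correlation, *in* "Proceedings of the 52nd IEEE Symposium on Foundations of Computer Science," 2011.
2. E. Chlamtáč, Z. Friggstad, and K. Georgiou, Understanding set cover: Sub-exponential time approximations and lift-and-project methods, arXiv:1204.5489, 2012.
3. V. Chvátal, A greedy heuristic for the set-covering problem, *Math. Oper. Res.* **4** (1979), 233–235.
4. M. Cygan, Ł. Kowalik, and M. Wykurz, Exponential-time approximation of weighted set cover, *Inform. Process. Lett.* **109** (2009), 957–961.
5. I. Dinur and D. Steurer, Analytical approach to parallel repetition, *in* "Proceedings of the 46th ACM Symposium on Theory of Computing," 2014.
6. U. Feige, A threshold of ln n for approximating set cover, *J. ACM* **45** (1998), 634–652.
7. M. Fürer and H. Yu, Packing-based approximation algorithm for the k-set cover problem, *in* "International Symposium on Algorithms and Computation," 2011, pp. 484–493.
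8. D. G. Harris, Tighter inapproximability for set cover, arXiv:1612.01610, 2016.
9. D. S. Johnson, Approximation algorithms for combinatorial problems, *J. Comput. System Sci.* **9** (1974), 256–278.
10. L. Lovász, On the ratio of optimal integral and fractional covers, *Discrete Math.* **13** (1975), 383–390.
11. L. Lovász and A. Schrijver, Cones of matrices and set-functions and 0–1 optimization, *SIAM J. Optim.* **1** (1991), 166–190.
12. P. Raghavan, Probabilistic construction of deterministic algorithms: Approximating packing integer programs, *J. Comput. System Sci.* **37** (1988), 130–143.
13. R. Saket and M. Sviridenko, New and improved bounds for the minimum set cover problem, *in* "Proceedings of APPROX-RANDOM," 2012.
14. P. Slavík, A tight analysis of the greedy algorithm for set cover, *J. Algorithms* **25** (1997), 237–254.
15. A. Srinivasan, Improved approximation guarantees for packing and covering integer programs, *SIAM J. Comput.* **29** (1999), 648–670.
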